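\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Mosaic Length of the Next Nearest Neighbor Sherrington-Kirkpatrick Model on a High Dimensional Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Ising spin glass with quenched interaction matrix $K=-J^TJ$, where $J$ is a nearest neighbor Gaussian matrix on the periodic $d$-dimensional lattice. Dean and Ritort proposed it as the short-range version of a mean field glass with Kauzmann temperature $T_K$. For $T$ slightly above $T_K$ we prove a lower bound on the size of a rearranging region. If the spins outside it are frozen at equilibrium, a non-wrapping cavity of any shape with at most $(c/(T-T_K))^d$ sites has no more entropy per spin than one mean field glass state, up to $O(d^{-1/24})$. Cubes show that only the constant $c$ can be improved. When $d\to\infty$ and then $T\to T_K$, the mean overlap in a cube jumps to zero at the side length $\kappa/(T-T_K)$, and we compute $\kappa$ exactly. We also show that, for any $T>T_K$ and $\delta>0$, and all large enough $d$, the equilibrium autocorrelation falls below $\delta$ in a time which stays bounded as the system grows.
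\end{abstract}

\maketitle

\section{Introduction}

Mean field spin glasses with one step replica symmetry breaking underlie the random first order theory of structural glasses \cite{KTW}. Their dynamics freezes at a temperature $T_d$, and their configurational entropy $\Sigma$ vanishes at a lower temperature $T_K$. In finite dimensions $T_d$ is expected to become a crossover, below which relaxation requires the rearrangement of regions whose size diverges at $T_K$. Bouchaud and Biroli \cite{BB} gave this size, the mosaic length, a precise meaning. One freezes an equilibrium configuration outside a cavity and asks how large the cavity must be for the spins inside to forget it.

Franz and Montanari \cite{FM} studied this length for a spherical multi-spin model in the Kac limit. Using replicas and a numerical solution of the saddle point equations, they found a divergence as $(T-T_K)^{-1}$. Theirs is the work closest to ours. A one dimensional random energy model was analyzed in Ref.~\cite{FPR}. On the rigorous side, Montanari and Semerjian \cite{MS} bounded the relaxation time in terms of the length, but their inequalities do not determine it. Mean field free energies have been recovered in the Kac limit \cite{FT} and, very recently, for the Edwards-Anderson model in large dimension \cite{EAD}. These results concern Hamiltonians which are linear in the disorder.

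Dean and Ritort \cite{DR} found by the replica method that pair interactions of the form $K=-J^TJ$, with $J$ a full Gaussian matrix, produce the one step scenario, with $T_K\approx0.116$ and $T_d\approx0.137$. Their analysis was extended to other rotationally invariant matrices in Ref.~\cite{CDL}, and that class now has a rigorous theory \cite{ORTH}. They closed their paper by proposing to take for $J$ a nearest neighbor matrix on a lattice, and asked how the mean field behavior would be modified. This lattice model has no rotational invariance, and its Hamiltonian is quadratic in the disorder.

In this paper we treat the $K<0$ lattice model in high dimension. We show that as $d\to\infty$ the annealed free energy is correct exactly for $T\ge T_K$, and that in this range the entropy of every cavity is given by an explicit functional (Theorem \ref{th1}). Slightly above $T_K$ this yields a lower bound $(c/(T-T_K))^d$ on the volume of a rearranging region of any non-wrapping shape (Theorem \ref{th2}). For cubes, in the limit $d\to\infty$ followed by $T\to T_K$, we obtain the mosaic length together with its amplitude (Theorem \ref{th3}):
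\begin{equation}
\ell^*\sim\frac{\kappa}{T-T_K},\qquad
\kappa=\frac{(1+T_K)\,[1+(1+\beta_K)(1-q_K)]}{q_K}. \label{kappa}
\end{equation}
Here $\beta_K=1/T_K$, and $q_K$ is the overlap at the mean field transition. The numerical values of Ref.~\cite{DR} give $\kappa\approx1.3$. Finally, in a fixed large dimension the autocorrelation has no lasting plateau of mean field height at a given $T>T_K$ (Theorem \ref{th4}). In this sense $T_K$ carries over to the lattice and $T_d$ does not. To our knowledge the law $\ell^*\propto1/(T-T_K)$ had not been proved for a short-range model with quenched pair interactions. The proofs use neither the replica method nor numerical input.

\section{The model}

Let $\Lambda$ be a finite vertex-transitive graph with $N$ sites and degree $D$. The case of interest is the periodic lattice $\mathbb{Z}_L^d$, where $D=2d$. We write $k\sim i$ for neighbors, and set $P_{ki}=1/D$ if $k\sim i$ and $P_{ki}=0$ otherwise. For each ordered pair of neighbors let $J_{ki}$ be an independent centered Gaussian variable of variance $1/D$, the other entries of $J$ being zero. The Hamiltonian is
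\begin{equation}
H_J(S)=-\frac12\sum_{ij}K_{ij}S_iS_j=\frac12\|JS\|^2,\qquad K=-J^TJ,\quad S_i=\pm1,
\end{equation}
and $Z=\sum_Se^{-\beta H_J(S)}$ with $\beta=1/T$. The quantity
\begin{equation}
\Delta=\ln2-\frac12\ln(1+\beta)-\frac1N\E\ln Z\ \ge0
\end{equation}
measures the error of the annealed approximation. On $\mathbb{Z}_L^d$ with $L$ even the two sublattices do not interact, so all our theorems then hold for symmetric $J$ as well.

\subsection{The mean field potential}

Put $\rho=\beta/(1+\beta)$ and
\begin{equation}
g(q)=-\frac12\left[\rho q+\ln(1-\rho q)\right]=\sum_{p\ge2}\frac{(\rho q)^p}{2p},\qquad
g'(q)=\frac{\rho^2q}{2(1-\rho q)}.
\end{equation}
This function is convex on $[-1,1]$, with $g''\ge\rho^2/2$ on $[0,1]$. The letter $z$ will always denote independent standard Gaussian noise. The entropy of a uniform spin $S$ given $\sqrt r\,S+z$ is
\begin{equation}
\eta(r)=\E\ln2\cosh(r+\sqrt r z)-r .
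\end{equation}
One has $\eta'=-(1-\mu)/2$, where $\mu(r)=\E\tanh(r+\sqrt rz)$ increases strictly from $0$ to $1$ and $\mu(r)=r+O(r^2)$ \cite{GSV}. We shall use the Legendre pair
\begin{equation}
\sigma(q)=\inf_{r\ge0}\Big[\eta(r)+\frac r2(1-q)\Big],\qquad
\eta(r)=\max_{0\le q\le1}\Big[\sigma(q)-\frac r2(1-q)\Big]. \label{leg}
\end{equation}
The function $\sigma$ is continuous on $[0,1]$, with $\sigma(0)=\ln2$, $\sigma(1)=0$ and $\sigma'(q)=-\mu^{-1}(q)/2$. Define
\begin{equation}
s(q)=\sigma(q)+g(q)-g(1),\qquad U(q)=s(0)-s(q).
\end{equation}
Then $s(0)=\ln2-\frac12\ln(1+\beta)+\rho/2$ is the annealed entropy $S_{\rm ann}$. The potential $V(q)$ of Refs.~\cite{DR,CDL} is obtained from $U$ by putting $r=2g'(q)$ in place of the infimum in (\ref{leg}). The two have the same stationary points and take the same values there.

For $q>0$ we have $\partial_TU=\rho qg'(q)>0$. Since $\ln2-\sigma(q)$ is at least a constant times $q^2$, the potential is nonnegative at high temperature. At low temperature $U(1)=S_{\rm ann}<0$. Hence
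\begin{equation}
T_K=\min\{T:\ U\ge0\mbox{ on }[0,1]\}
\end{equation}
is positive and finite. Near the origin $U=(1-\rho^2)q^2/4+O(q^3)$, uniformly for $T$ near $T_K$. By compactness, $U$ therefore has at $T_K$ a smallest positive zero, which we call $q_K$. Numerically $q_K\approx0.985$ \cite{DR}.

Below, $c$ and $C$ denote positive constants which may change from line to line. They do not depend on the graph, on the cavity or on $T\ge T_K$. For $T<T_K$ they may depend on $T$.

Let $q_1=q_K/3$ and $q_2=2q_K/3$. For $T\ge T_K$ let $\Sigma=\min_{q\ge q_1}U(q)$, and let $q_g$ be the largest minimizer. We fix $T_1>T_K$ so close to $T_K$ that, for $T_K\le T\le T_1$,
\begin{equation}
c(T-T_K)\le\Sigma\le C(T-T_K),\qquad U-\Sigma\ge c\quad\mbox{on }[q_1,q_2]. \label{barrier}
\end{equation}
In this range $q_g$ is a local minimum of $U$, and $\liminf q_g\ge q_K$ as $T\to T_K$. Thus $\Sigma$ is the mean field configurational entropy, and $s(q_g)=S_{\rm ann}-\Sigma$ is the entropy of one glass state.

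\subsection{Cavities}

Draw $J$, and then draw $S$ from the Gibbs measure. Let $A\subset\Lambda$ be a nonempty set of $n$ sites and let $0\le h\le1$. An observer is given the data ${\cal Y}=(J,\,S_{A^c},\,\sqrt h\,S_A+z)$. The entropy and the overlap of the cavity are
\begin{equation}
s_A(h)=\frac1n{\cal S}(S_A\,|\,{\cal Y}),\qquad
Q_A(h)=\frac1n\sum_{i\in A}\E\big[\E(S_i\,|\,{\cal Y})^2\big],
\end{equation}
where ${\cal S}$ is the conditional Shannon entropy. At $h=0$ this is the experiment of Ref.~\cite{BB}. Indeed $Q_A(0)$ is the mean overlap between $S$ and a configuration $S'$ thermalized in $A$ with the outside held fixed. A small $h$ acts as a symmetry breaking field.

We shall use two standard identities \cite{GSV,PP}. If the data include $\sqrt h\,\psi(S)+z$ for some vector $\psi(S)$, and $\Cov$ denotes the covariance given the data, then
\begin{equation}
\frac{d{\cal S}}{dh}=-\frac12\E\,{\rm Tr}\Cov\psi,\qquad
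\frac{d}{dh}\E\,{\rm Tr}\Cov\psi=-\E\,{\rm Tr}\,(\Cov\psi)^2 . \label{immse}
\end{equation}
In particular $s_A'=-(1-Q_A)/2$, and $Q_A$ is nondecreasing in $h$.

For a set of rows $F\subset\Lambda$ define
\begin{equation}
\phi_{A,F}(h)=\frac1n\max_m\Big\{\sum_{i\in A}\Big[\sigma(m_i)-\frac h2(1-m_i)\Big]-\sum_{k\in F}\big[g(1)-g((Pm)_k)\big]\Big\}, \label{phi}
\end{equation}
where $m\in[0,1]^\Lambda$ and $m=1$ outside $A$. We write $\phi_A=\phi_{A,\Lambda}$. Finally, $a_k\in[0,1]$ denotes the fraction of the neighbors of $k$ which lie in $A$, so that $\sum_ka_k=n$.

\section{The planted model}

In the planted model $S$ is drawn first, uniformly. Given $S$, the rows $J_k$ are independent, and their density with respect to the original Gaussian law is $w((JS)_k)$, where
\begin{equation}
w(x)=\sqrt{1+\beta}\;e^{-\beta x^2/2}. \label{w}
\end{equation}
The law of $S$ given $J$ is again the Gibbs measure. The use of planting to locate a static transition is familiar from random constraint satisfaction \cite{CKPZ}. Let $\hat s_{A,F}(h)$ be the cavity entropy of the planted model when only the rows $k\in F$ of $J$ are included in the data.

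\begin{proposition}\label{prop}
For all $T$, $A$, $F$ and $0\le h\le1+\beta$, one has $|\hat s_{A,F}(h)-\phi_{A,F}(h)|\le CD^{-1/6}$.
\end{proposition}

The proof takes up this section. Both quantities lie in $[0,\ln2]$, so we may assume that $D$ is large. A cavity can touch as many as $Dn$ rows, and so the error made on row $k$ has to be small compared with $a_k$.

\subsection{The information in one row}

Let $q_k(S,S')=D^{-1}\sum_{i\sim k}S_iS_i'$ be the local overlap. Since $g$ has nonnegative Taylor coefficients, there are vectors $\psi_k(S)$ with $\psi_k(S)\cdot\psi_k(S')=2g(q_k(S,S'))$. We compare the row $J_k$ with the Gaussian channel $Y_k=\psi_k(S)+z$.

\begin{lemma}\label{row}
Let $S$ have any law $\nu$ under which $S_{A^c}$ is constant, and let $\langle\cdot\rangle$ be the average over independent samples from $\nu$. Put $\bar q=\langle q_k\rangle$ and $\Gamma_k^2=D^{-2}\sum_{i,j\sim k}\Cov_\nu(S_i,S_j)^2$. Then the mutual informations $I(S;J_k)$ and $I(S;Y_k)$ are both equal to
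\begin{equation}
g(1)-g(\bar q)+O(a_k\Gamma_k^{1/2}).
\end{equation}
In particular both are at most $Ca_k$.
\end{lemma}

{\it Proof.} We may assume $a_k>0$. Let $\bar x$ and $G$ be the mean and covariance of the unit vector $(S_i/\sqrt D)_{i\sim k}$. The matrix $G$ is supported on $A$, and $\Gamma_k\le{\rm Tr}\,G=1-\bar q\le a_k$. The variance of $q_k$ is therefore
\begin{equation}
v=\Gamma_k^2+2\bar x\cdot G\bar x\le3a_k\Gamma_k . \label{var}
\end{equation}

In both cases the information equals $g(1)-\E\,W\ln W$. Here $W=\langle w(X(S))\rangle$, and $X$ is a centered Gaussian process with covariance $R(q_k(S,S'))$. For $J_k$ one has $R(q)=q$ and $w$ is given by (\ref{w}). For $Y_k$ one has $R=2g$ and $w(x)=e^{x-g(1)}$. With $\xi$ a standard Gaussian variable, set
\begin{equation}
X_t=\sqrt t\,X+\sqrt{(1-t)R(\bar q)}\,\xi,\qquad
w_t(x)=\E\,w\Big(x+\sqrt{(1-t)(R(1)-R(\bar q))}\,z\Big),
\end{equation}
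and $W_t=\langle w_t(X_t)\rangle$. As a function of $\xi$, $W_0$ is the density of ${\cal N}(0,1-\rho\bar q)$, respectively of ${\cal N}(\sqrt{2g(\bar q)},1)$, with respect to ${\cal N}(0,1)$. Hence $\E\,W_0\ln W_0=g(\bar q)$.

Write $\chi=w_t'(X_t(S))$, and $\chi_1,\chi_2$ for its values on two samples. We differentiate and integrate by parts. The terms containing $w_t''$ cancel against $\partial_tw_t$, which leaves
\begin{equation}
\frac d{dt}\E\,W_t\ln W_t=\frac12\E\frac{\langle(R(q_k)-R(\bar q))\chi_1\chi_2\rangle}{W_t}. \label{der}
\end{equation}
The mean and the variance of $R(q_k)-R(\bar q)$ are $O(v)$. The variance of $\chi_1\chi_2$ is $\langle\chi^2\rangle^2-\langle\chi\rangle^4\le\langle\chi^2\rangle\langle(\chi_1-\chi_2)^2\rangle$. We claim that
\begin{equation}
\E\frac{\langle\chi^2\rangle}{W_t}\le C,\qquad \E\frac{\langle(\chi_1-\chi_2)^2\rangle}{W_t}\le Ca_k . \label{claim}
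\end{equation}
Given this, the Cauchy-Schwarz inequality bounds the modulus of (\ref{der}) by $C(v+\sqrt{va_k})$, and (\ref{var}) finishes the proof.

To prove (\ref{claim}), note that $q_k\ge1-2a_k$, so that $\delta X=X_t(S^1)-X_t(S^2)$ has variance at most $Ca_k$. For $Y_k$ the variable $\chi=w_t(X_t)$ is lognormal with bounded parameters. Moreover $|\chi_1-\chi_2|\le|\delta X|(\chi_1+\chi_2)$ and $1/W_t\le\langle1/\chi\rangle$, so H\"older's inequality gives (\ref{claim}).

For $J_k$ one has $w_t(x)=b_0e^{-bx^2/2}$ with $1\le b_0\le\sqrt{1+\beta}$ and $0\le b\le\beta$. Thus $|w_t'|+|w_t''|\le C\sqrt{w_t}$, which gives the first bound. It also gives
\begin{equation}
|w_t'(x)-w_t'(y)|^2\le C(x-y)^2\,[w_t(x)+w_t(y)].
\end{equation}
This is immediate for $|x-y|\ge1$. For $|x-y|<1$ it follows from the mean value theorem, because $w_t\le e^{\beta/2}\max(w_t(x),w_t(y))$ between $x$ and $y$. Now $w_t(X_t(S^1))/W_t$ is a probability density with respect to $\nu\otimes\nu$, bounded by $\sqrt{1+\beta}/W_t$. The Gibbs variational inequality then gives
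\begin{equation}
\frac{\langle w_t(X_t(S^1))\,\delta X^2\rangle}{16a_kW_t}\le\ln\big\langle e^{\delta X^2/16a_k}\big\rangle+\ln\frac{\sqrt{1+\beta}}{W_t}.
\end{equation}
The right hand side has bounded expectation, since here $\delta X$ has variance at most $4a_k$ and $-\ln W_t\le\beta\langle X_t^2\rangle/2$. This proves the second bound. $\Box$

\subsection{Replacing all the rows}

Let $\lambda=D^{-1/6}$. We erase the observation at each $k\in F$ independently with probability $\lambda$, and we replace $h$ by a uniform variable in $[h,h+\lambda]$. The observer knows these choices. By Lemma \ref{row} and (\ref{immse}) the entropy changes by at most $C\lambda n$, whether the observations are the $J_k$ or the $Y_k$.

Now let each site which is not erased report $J_k$ with probability $t$ and $Y_k$ otherwise. Let $\nu_k$ be the law of $S$ given all the data except the report of $k$. The derivative of the entropy in $t$ is $(1-\lambda)\sum_{k\in F}\E[I(S;Y_k)-I(S;J_k)]$, the informations being computed under $\nu_k$. By Lemma \ref{row} and H\"older's inequality its modulus is at most
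\begin{equation}
C\sum_{k\in F}a_k\,\E\,\Gamma_k(\nu_k)^{1/2}\le Cn^{3/4}\Big(\sum_{k\in F}\E\,\Gamma_k(\nu_k)^2\Big)^{1/4}. \label{swap}
\end{equation}
When $k$ is erased, $\nu_k$ is the law of $S$ given all the data. Two sites have at most $D$ common neighbors, so
\begin{equation}
\sum_{k\in F}\E\,\Gamma_k(\nu_k)^2\le\frac1{\lambda D}\sum_{i,j\in A}\E\Cov(S_i,S_j)^2\le\frac n{\lambda^2D}.
\end{equation}
The last step is the second identity in (\ref{immse}) integrated over $[h,h+\lambda]$, which is the Gaussian form of the pinning lemma \cite{PIN}. Hence (\ref{swap}) is at most $CnD^{-1/6}$. It remains to prove Proposition \ref{prop} with every $J_k$ replaced by $Y_k$. We call the corresponding total entropy ${\cal S}_Y$.

\subsection{The Gaussian channels}

We follow the method of El Alaoui and Krzakala \cite{EK} for the spiked Wigner model. Their decomposition according to the overlap is replaced by a net of overlap profiles, in the spirit of Ref.~\cite{BM}. Sums over $k$ run over $F$ in this subsection. For $p\in[-1,1]^F$ let
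\begin{equation}
r_i(p)=2\sum_kP_{ki}\,g'(p_k),\qquad \gamma(p_k)=g(1)-g(p_k)-g'(p_k)(1-p_k).
\end{equation}
By convexity and Taylor's formula, for all $q\in[-1,1]$,
\begin{equation}
0\le g(q)-g(1)+g'(p_k)(1-q)+\gamma(p_k)\le C(q-p_k)^2 . \label{tangent}
\end{equation}
For $p\in[0,1]^F$ put ${\cal D}(p)=\sum_{i\in A}\eta(h+r_i(p))-\sum_k\gamma(p_k)$. If we insert the second formula of (\ref{leg}) and maximize over $p$ before $m$, the maximum is at $p=Pm$. Therefore
\begin{equation}
\max_p{\cal D}(p)=n\,\phi_{A,F}(h). \label{dual}
\end{equation}

{\it Lower bound.} Replace $\psi_k$ by $\sqrt t\,\psi_k$, and $h$ at site $i$ by $h+(1-t)r_i(p)$. At $t=0$ the entropy is $\sum_{i\in A}\eta(h+r_i(p))$. By (\ref{immse}) its derivative is $\sum_k\E\langle g(q_k)-g(1)+g'(p_k)(1-q_k)\rangle$, which is at least $-\sum_k\gamma(p_k)$ by (\ref{tangent}). Thus ${\cal S}_Y\ge{\cal D}(p)$ for every $p\in[0,1]^F$.

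{\it Upper bound.} In terms of $\tau_i=S_iS_i'$, which equals $1$ outside $A$,
\begin{equation}
{\cal S}_Y=\E\ln\sum_\tau\exp\Big[X(\tau)-X(\one)+\Xi(\tau)-\Xi(\one)+\sum_{i\in A}(h+\sqrt hz_i)(\tau_i-1)\Big]. \label{SY}
\end{equation}
Here $\Xi(\tau)=2\sum_kg((P\tau)_k)$, and $X$ is centered Gaussian with covariance $\Xi(\tau\tau')$.

Write $\tau=\one-2\one_M$ with $M\subset A$. Form $M'$ by keeping each point of $M$ with probability $D^{-1/2}$. Both $|M'|$ and $\|P\one_M-\sqrt D\,P\one_{M'}\|^2$ have mean at most $nD^{-1/2}$, so for some $M'$ both are at most $2nD^{-1/2}$. Truncating $\one-2\sqrt D\,P\one_{M'}$ to $[-1,1]$, we obtain a set ${\cal U}\subset[-1,1]^F$ with $\ln|{\cal U}|\le CnD^{-1/2}\ln D$ such that every $P\tau$ is within squared distance $8nD^{-1/2}$ of some $u\in{\cal U}$.

Let ${\cal L}_u$ be the logarithm in (\ref{SY}), with $\Xi(\tau)-\Xi(\one)$ replaced by the tangent
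\begin{equation}
\sum_{i\in A}r_i(u)(\tau_i-1)-2\sum_k\gamma(u_k).
\end{equation}
By (\ref{tangent}), ${\cal S}_Y\le\E\max_u{\cal L}_u+\ln|{\cal U}|+CnD^{-1/2}$. Each exponent has variance at most $C\sum_ka_k+4hn\le Cn$. Gaussian concentration therefore gives $\E\max_u{\cal L}_u\le\max_u\E{\cal L}_u+C\sqrt{n\ln|{\cal U}|}$, and so
\begin{equation}
{\cal S}_Y\le\max_u\E{\cal L}_u+CnD^{-1/6}. \label{net}
\end{equation}

Fix $u$ and choose $p_k\in[0,1]$ with $g'(p_k)=|g'(u_k)|$. We interpolate between $\sum_{i\in A}\sqrt{r_i(p)}\,z_i'\tau_i$ and $X(\tau)$, as in Guerra's replica symmetric bound \cite{GUE}. The derivative is $\sum_k\E\langle g(1)-g(q_k)-g'(p_k)(1-q_k)\rangle\le\sum_k\gamma(p_k)$. Hence
\begin{equation}
\E{\cal L}_u\le\sum_{i\in A}\Big[\E\ln2\cosh\big(h+r_i(u)+\sqrt{h+r_i(p)}\,z\big)-h-r_i(u)\Big]+\sum_k[\gamma(p_k)-2\gamma(u_k)].
\end{equation}
The function $x\mapsto\E\ln\cosh(x+\sqrt rz)$ is even and convex, and $|h+r_i(u)|\le h+r_i(p)$. Also $\sum_{i\in A}[r_i(p)-r_i(u)]\le2\sum_k[g'(p_k)-g'(u_k)]$, since $a_k\le1$. It follows that
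\begin{equation}
\E{\cal L}_u\le{\cal D}(p)+2\sum_k\big\{[p_kg'(p_k)-g(p_k)]-[u_kg'(u_k)-g(u_k)]\big\}.
\end{equation}
The terms with $u_k\ge0$ vanish. If $u_k<0$, then $g(p_k)\ge g(-p_k)\ge g(u_k)-g'(u_k)(p_k+u_k)$ and $g'(u_k)=-g'(p_k)$, so the term is nonpositive. Thus $\E{\cal L}_u\le{\cal D}(p)$. Together with (\ref{dual}) and (\ref{net}) this proves Proposition \ref{prop}. $\Box$

\section{The quenched model}

We now return to independent couplings.

\begin{theorem}\label{th1}
Let $\Lambda$ be any finite vertex-transitive graph of degree $D$.

(a) If $T\ge T_K$ then $\Delta\le CD^{-1/12}$. If $T<T_K$ then $\Delta\ge c(T)>0$ for all $D\ge D_0(T)$.

(b) If $T\ge T_K$ then $|s_A(h)-\phi_A(h)|\le CD^{-1/24}$ for every nonempty $A\subset\Lambda$ and every $h\in[0,1]$.
\end{theorem}

The relative entropy between the quenched and planted models is $N\Delta$, which may be far larger than the volume of the cavity. We shall turn it into a coupling, whose cost can be shared equally among the sites.

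{\it Proof of (a).} Let $\bar Z=Z/\E Z=2^{-N}\sum_S\prod_kw((JS)_k)$. The planted law of $J$ has density $\bar Z$ with respect to the Gaussian law, so its relative entropy is $N\hat\Delta$, where $\hat\Delta=N^{-1}\E\bar Z\ln\bar Z$. Bayes' formula gives $\hat s_{\Lambda,\Lambda}(0)=\ln2-g(1)+\hat\Delta$. Jensen's inequality gives $\phi_\Lambda(0)=\max_qs(q)$. By Proposition \ref{prop},
\begin{equation}
\hat\Delta=-\min_qU(q)+O(D^{-1/6}). \label{hatD}
\end{equation}

Next make the gauge transformation $J_{ki}\to J_{ki}S_i$, which leaves $Z$ unchanged. In the planted model the transformed matrix has a Gaussian law $\hat\pi$, with independent centered rows of covariance $D^{-1}(I-\rho D^{-1}\one\one^T)$. In the quenched model its law $\pi$ has density $1/\bar Z$ with respect to $\hat\pi$. The relative entropy of $\pi$ with respect to $\hat\pi$ is thus $N\Delta$.

We use Talagrand's inequality \cite{TAL} in the following form. If a law has relative entropy ${\cal K}$ with respect to a Gaussian law of covariance at most $I/D$, then the two can be coupled so that $D\,\E\sum_{ki}(J_{ki}-J_{ki}')^2\le2{\cal K}$.

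Let $M_A(J)$ be the maximum of $\|Jx\|$ over vectors $x$ supported on $A$ with entries in $[-1,1]$. It is attained at a sign vector. For such an $x$, under the original law or under $\hat\pi$, the $(Jx)_k$ are independent centered Gaussians of variance at most $a_k$. Hence $\E e^{\|Jx\|^2/4}\le e^{n/2}$. Summing over $x$ gives the first of the bounds
\begin{equation}
\E M_A(J)^2\le5n,\qquad M_A(J-J')^2\le D\sum_{i\in A}\sum_k(J_{ki}-J_{ki}')^2 , \label{M}
\end{equation}
and the second is the Cauchy-Schwarz inequality in each row. As $M_A$ is gauge invariant, the first bound holds in both models, before and after the transformation.

Now $|\ln Z(J)-\ln Z(J')|\le\frac\beta2[M_\Lambda(J)+M_\Lambda(J')]M_\Lambda(J-J')$. The means of $\ln Z$ in the two models differ by $N(\Delta+\hat\Delta)$. Applying Talagrand's inequality once before and once after the gauge transformation, we find
\begin{equation}
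\Delta+\hat\Delta\le C\min(\Delta,\hat\Delta)^{1/2}.
\end{equation}
With (\ref{hatD}) this proves both statements.

{\it Proof of (b).} Take the above coupling of $J\sim\pi$ and $J'\sim\hat\pi$, and apply the same uniformly random automorphism of $\Lambda$ to both matrices. The marginals are unchanged and the joint law is now invariant. By (\ref{M}), $\E M_A(J-J')^2\le2n\Delta$ for every $A$.

For $\tau$ equal to $1$ outside $A$ let ${\cal E}_J(\tau)=-\beta[H_J(\tau)-H_J(\one)]$. Then
\begin{equation}
n\,s_A(h)=\E\ln\sum_\tau\exp\Big[{\cal E}_J(\tau)+\sum_{i\in A}(h+\sqrt hz_i)(\tau_i-1)\Big],
\end{equation}
and the same expression with $J'$ equals $n\,\hat s_{A,\Lambda}(h)$. With $\tau=\one-2x$ we have ${\cal E}_J(\tau)=2\beta\,x\cdot J^TJ\one-2\beta\|Jx\|^2$. By invariance,
\begin{align}
\E\sum_{i\in A}\big|(J^TJ\one-J'^TJ'\one)_i\big|
&=\frac nN\,\E\max_{y\in\{\pm1\}^\Lambda}\big(Jy\cdot J\one-J'y\cdot J'\one\big)\nonumber\\
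&\le\frac nN\,\E\,[M_\Lambda(J)+M_\Lambda(J')]\,M_\Lambda(J-J')\le Cn\sqrt\Delta .
\end{align}
Moreover $\|Jx\|^2$ and $\|J'x\|^2$ differ by at most $[M_A(J)+M_A(J')]M_A(J-J')$. Therefore
\begin{equation}
\E\max_\tau|{\cal E}_J(\tau)-{\cal E}_{J'}(\tau)|\le Cn\sqrt\Delta\le CnD^{-1/24}, \label{transfer}
\end{equation}
and (b) follows from Proposition \ref{prop}. $\Box$

For later use, let ${\cal E}^{\rm in}_J(\tau)=-\frac\beta2\sum_{k\in A}[(J\tau)_k^2-(J\one)_k^2]$ be the part of ${\cal E}_J$ due to the rows in $A$. The bound (\ref{transfer}) also holds for ${\cal E}^{\rm in}$. Indeed $\max_\tau\|(J\tau)_A\|\le\|(J\one)_A\|+2M_A(J)$. By invariance this has second moment at most $Cn$ for $J$ and for $J'$, and at most $Cn\Delta$ for $J-J'$.

\section{Cavities of arbitrary shape}

From now on $\Lambda=\mathbb{Z}_L^d$. We call $A$ non-wrapping if some translate of it lies in $\{1,\dots,L-2\}^d$. By Theorem \ref{th1}(b) the whole system has entropy $S_{\rm ann}+O(d^{-1/24})$ per spin for $T\ge T_K$. Our lower bound says that a small cavity gains none of the configurational part of this entropy, whatever its shape.

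\begin{theorem}\label{th2}
There are constants $c,C>0$ with the following property. Let $T_K<T\le T_1$, and let $A\subset\mathbb{Z}_L^d$ be nonempty and non-wrapping, with
\begin{equation}
|A|\le\Big(\frac c{T-T_K}\Big)^d. \label{small}
\end{equation}
Then
\begin{equation}
s_A(0)\le S_{\rm ann}-\Sigma+Cd^{-1/24},\qquad Q_A(d^{-1/48})\ge q_g-Cd^{-1/48}.
\end{equation}
\end{theorem}

{\it Proof.} We first show that every nonempty finite $A'\subset\mathbb{Z}^d$ satisfies
\begin{equation}
b(A'):=\sum_{i\in A',\,j\notin A'}(P^2)_{ij}\ \ge\ \frac12|A'|^{1-1/d}. \label{iso}
\end{equation}
With $a'=P\one_{A'}$ we have $b(A')=\sum_ka_k'(1-a_k')$. This is additive over the two sublattices, and the right hand side of (\ref{iso}) is subadditive, so we may assume that $A'$ lies in one sublattice. The set $A'\cup\{k:a'_k>1/2\}$ then has $2d\sum_k\min(a_k',1-a_k')\le4d\,b(A')$ boundary edges. By the Loomis-Whitney inequality \cite{LW}, a set of $n'$ sites has at least $2d\,n'^{\,1-1/d}$ boundary edges. This proves (\ref{iso}). For a non-wrapping set, $b$ is the same on $\mathbb{Z}_L^d$ as on $\mathbb{Z}^d$.

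For any $m\in[0,1]^\Lambda$ let ${\cal G}(m)=\sum_{i\in\Lambda}\sigma(m_i)-\sum_{k\in\Lambda}[g(1)-g((Pm)_k)]$. Since $\sigma(1)=0$, the maximum of ${\cal G}$ over profiles equal to $1$ outside $A$ is $n\phi_A(0)$. The bound $g''\ge\rho^2/2$ gives
\begin{equation}
{\cal G}(m)\le\sum_is(m_i)-\frac{\rho^2}8\sum_{ij}(P^2)_{ij}(m_i-m_j)^2 . \label{GL}
\end{equation}

Suppose that $m=q_g$ outside $A$. Let $A'=\{i:m_i<q_1\}\subset A$ and $A''=\{i:q_1\le m_i\le q_2\}$. The difference $s(m_i)-s(q_g)=\Sigma-U(m_i)$ is at most $\Sigma$ on $A'$. By (\ref{barrier}) it is at most $-c$ on $A''$, and it is nonpositive elsewhere. A pair $(i,j)$ counted in $b(A')$ has either $j\in A''$ or $m_j-m_i\ge q_2-q_1$, so
\begin{equation}
b(A')\le|A''|+(q_2-q_1)^{-2}\sum_{ij}(P^2)_{ij}(m_i-m_j)^2 .
\end{equation}
Combining this with (\ref{GL}) and (\ref{iso}), we obtain, for some constant $c_1>0$,
\begin{equation}
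{\cal G}(m)-{\cal G}(q_g\one)\le\Sigma|A'|-c_1b(A')\le|A'|\Big(\Sigma-\frac{c_1}2|A|^{-1/d}\Big)\le0 . \label{drop}
\end{equation}
The last step holds by (\ref{barrier}) if the constant in (\ref{small}) is small enough.

Now let $m$ be a maximizer for $\phi_A(0)$, and let $m^+$ and $m^-$ be the sitewise maximum and minimum of $m$ and $q_g$. Then $Pm^++Pm^-=Pm+q_g$ and $Pm^+\ge\max(Pm,q_g)$. The convexity of $g$ therefore gives
\begin{equation}
{\cal G}(m^+)+{\cal G}(m^-)\ge{\cal G}(m)+{\cal G}(q_g\one).
\end{equation}
Since (\ref{drop}) applies to $m^-$, the profile $m^+\ge q_g$ is also a maximizer. By (\ref{GL}) and $s(1)=0$ it follows that $\phi_A(0)\le s(q_g)$, and Theorem \ref{th1}(b) gives the bound on the entropy.

Using $m^+$ as a trial profile in (\ref{phi}), we also have $\phi_A(h)\ge\phi_A(0)-h(1-q_g)/2$. As $Q_A$ is nondecreasing,
\begin{equation}
\frac h2\,[1-Q_A(h)]\le s_A(0)-s_A(h)\le\frac h2(1-q_g)+Cd^{-1/24}.
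\end{equation}
The choice $h=d^{-1/48}$ completes the proof. $\Box$

\section{Cubic cavities}

Let $B=\{1,\dots,\ell\}^d$ with $2\le\ell\le L-2$, and put $\epsilon=1/\ell$. In high dimension almost every site of $B$ has a fraction close to $\epsilon$ of its neighbors outside. The cavity therefore resembles a randomly pinned system \cite{CB}, and it can be solved exactly. Define
\begin{equation}
f(y,q)=\sigma(q)-\frac y2(1-q)+g\big(\epsilon+(1-\epsilon)q\big)-g(1),\qquad y_0=2\epsilon g'(1)=\frac{\beta\rho}\ell ,
\end{equation}
and $f(y)=\max_{0\le q\le1}f(y,q)$. Let $q_-(\ell,T)$ and $q_+(\ell,T)$ be the smallest and the largest maximizer of $f(y_0,\cdot)$. The function $f(y)$ is convex, and its left and right derivatives at $y_0$ are $-(1-q_-)/2$ and $-(1-q_+)/2$.

\begin{theorem}\label{th3}
(a) Fix $T\ge T_K$ and $\ell\ge2$. Let $d\to\infty$, with any $L=L(d)\ge\ell+2$ and any $h=h(d)\to0$, the value $h=0$ included. Then
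\begin{equation}
q_-(\ell,T)\le\liminf Q_B(h)\le\limsup Q_B(h)\le q_+(\ell,T).
\end{equation}

(b) Let $\kappa$ be given by (\ref{kappa}), and let $\delta>0$. For all $T>T_K$ close enough to $T_K$,
\begin{equation}
q_-(\ell,T)\ge q_K-\delta\quad\mbox{if }\ 2\le\ell\le\frac{\kappa-\delta}{T-T_K},\qquad
q_+(\ell,T)\le\delta\quad\mbox{if }\ \ell\ge\frac{\kappa+\delta}{T-T_K}.
\end{equation}
\end{theorem}

In particular Theorem \ref{th2} is false for any $c>\kappa$.

\subsection{The overlap in a cube}

For $i\in B$ let $e_i=1-a_i$ be the fraction of its neighbors outside $B$. It equals $1/(2d)$ times the number of coordinates of $i$ which are $1$ or $\ell$. For a uniformly chosen site it thus has mean $\epsilon$ and variance $O(1/d)$. We claim that
\begin{equation}
\phi_{B,B}(h)=f(h)+O(d^{-1/2}),\qquad \phi_B(h)=f(y_0+h)+O(d^{-1/2}). \label{cube}
\end{equation}
For $k\in B$ we have $a_k\ge1/2$, and Jensen's inequality gives
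\begin{equation}
g(1)-g((Pm)_k)\ge\frac1{Da_k}\sum_{i\in B,\ i\sim k}\big[g(1)-g(1-a_k(1-m_i))\big],
\end{equation}
with equality when $m$ is constant on $B$. Replacing $a_k$ by $1-\epsilon$ costs $O(|e_k-\epsilon|)$. After summing over $k\in B$, site $i$ has total weight $a_i/(1-\epsilon)=1+O(|e_i-\epsilon|)$. This proves the first formula. A site $k\notin B$ has at most one neighbor $i$ in $B$, and in that case $g(1)-g((Pm)_k)=g'(1)(1-m_i)/D+O(D^{-2})$. Each $i$ has $De_i$ such neighbors, which proves the second formula.

By Theorem \ref{th1}(b) and (\ref{cube}), the convex functions $s_B(h)$ converge to $f(y_0+h)$ uniformly on $[0,1]$. Hence $\limsup s_B'(h(d))$ is at most the right derivative of $f$ at $y_0$. This is the upper bound in (a).

For the lower bound it suffices to take $h=0$. We cannot make $h$ negative, so we weaken the field exerted by the boundary instead. In the gauge transformed variables,
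\begin{equation}
{\cal E}_J(\tau)={\cal E}^{\rm in}_J(\tau)+\sum_{i\in B}\zeta_i(\tau_i-1),\qquad
\zeta_i=-\beta\sum_{k\notin B,\ k\sim i}J_{ki}\sum_{j\ne i}J_{kj}.
\end{equation}
For $0<\theta\le1$ and $J\sim\pi$ define
\begin{equation}
\Psi(\theta)=\frac1n\E\ln\sum_\tau\exp\Big[{\cal E}^{\rm in}_J(\tau)+\sum_{i\in B}\big(\theta\zeta_i+(\theta^2-\theta)y_0\big)(\tau_i-1)\Big]. \label{Psi}
\end{equation}
The random part of the exponent is $\theta{\cal E}_J+(1-\theta){\cal E}_J^{\rm in}$. By (\ref{transfer}) and the remark following it, replacing $\pi$ by $\hat\pi$ changes $\Psi$ by $o(1)$.

Under $\hat\pi$ the $\zeta_i$ are independent of each other and of the rows in $B$. Each is a sum of $De_i$ independent, identically distributed terms. The covariance of a row shows that each term has mean $(1+o(1))\beta\rho/D$, variance $(1+o(1))\beta^2(1-\rho)/D$ and third absolute moment $O(D^{-3/2})$. Note that $\beta^2(1-\rho)=\beta\rho$. All but a vanishing fraction of the sites have $|e_i-\epsilon|\le d^{-1/4}$, and $\E\zeta_i^2\le C$ at every site. By Lyapunov's central limit theorem, the $\zeta_i$ can therefore be coupled to independent Gaussians so that $\sum_i\E|\zeta_i-y_0-\sqrt{y_0}z_i|=o(n)$. The field in (\ref{Psi}) then becomes $\theta^2y_0+\theta\sqrt{y_0}z_i$. Proposition \ref{prop} with $F=B$, together with (\ref{cube}), gives
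\begin{equation}
\Psi(\theta)\to f(\theta^2y_0). \label{Psilim}
\end{equation}

We now go back to $\pi$. By Jensen's inequality,
\begin{equation}
\Psi(\theta)-\Psi(1)\ge\frac1n\sum_{i\in B}\E\big[\big((\theta-1)\zeta_i+(\theta^2-\theta)y_0\big)\langle\tau_i-1\rangle\big],
\end{equation}
where $\langle\cdot\rangle$ is the Gibbs average in the cavity. In the original variables, $\zeta_i(\tau_i-1)$ is the product of $S_i'-S_i$ and a function of $J$ and $S_{B^c}$. Its mean is zero, because $S_B$ and $S_B'$ have the same conditional law. Therefore
\begin{equation}
\Psi(\theta)-\Psi(1)\ge\theta(1-\theta)\,y_0\,[1-Q_B(0)].
\end{equation}
We let $d\to\infty$ using (\ref{Psilim}), divide by $(1-\theta)y_0$ and let $\theta\uparrow1$. The result is $1-q_-\ge\limsup[1-Q_B(0)]$, which completes the proof of (a).

\subsection{The amplitude of the mosaic length}

The derivative
\begin{equation}
\partial_qf(y_0,q)=\sigma'(q)+\epsilon g'(1)+(1-\epsilon)g'\big(\epsilon+(1-\epsilon)q\big)
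\end{equation}
is nondecreasing in $\epsilon$. Hence $q_-$ and $q_+$ are nonincreasing in $\ell$, and it suffices to prove (b) for the two extreme values of $\ell$. We may assume $\delta<\kappa$. We thus let $T\downarrow T_K$ with $\ell(T-T_K)\to x=\kappa\mp\delta$. Expanding in $\epsilon$ and using $\partial_TU=\rho qg'(q)$, we find, uniformly in $q$,
\begin{equation}
f(y_0,0)-f(y_0,q)=U(q)+\epsilon\big[x\rho qg'(q)-\Upsilon(q)\big]+o(\epsilon),\qquad
\Upsilon(q)=qg'(1)+(1-q)g'(q).
\end{equation}
On the right $U$, $g$ and $\rho$ are evaluated at $T_K$. The quantity $\Upsilon$ plays the role of a surface tension.

Since $U\ge0$, every limit point of the maximizers of $f(y_0,\cdot)$ is a zero of $U$, and it minimizes the square bracket among these zeros. The bracket vanishes at $q=0$. For $q>0$ it has the sign of $x-\kappa(q)$, where
\begin{equation}
\kappa(q)=\frac{\Upsilon(q)}{\rho qg'(q)}=\frac{1+(1+\beta_K)(1-q)}{\rho q}.
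\end{equation}
This function is decreasing, and $\kappa(q_K)=\kappa$ because $1/\rho=1+T_K$. If $x>\kappa$, the bracket is positive at every positive zero of $U$, and so $q_+\to0$. If $x<\kappa$, it is negative at $q_K$. Every limit point is then a positive zero of $U$, and so it is at least $q_K$. This proves (b). $\Box$

\section{The dynamics}

Consider heat bath dynamics in which each spin is updated at rate one, started in equilibrium. Let ${\cal C}(t)=\E\,S_i(0)S_i(t)$, the average including the disorder. In the fully connected model ${\cal C}$ is predicted to remain on a plateau of height about $0.92$ or more for $T_K<T<T_d$ \cite{DR}.

\begin{theorem}\label{th4}
Fix $T>T_K$ and $\delta>0$. There is an $\ell$ such that, for all large enough $d$ and all $L\ge\ell+2$,
\begin{equation}
{\cal C}(t)\le\delta\qquad\mbox{whenever}\quad\ln t\ge d^2\ell^d .
\end{equation}
For $T$ close enough to $T_K$, depending on $\delta$, one can take $\ell\le(\kappa+\delta)/(T-T_K)$.
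\end{theorem}

{\it Proof.} We use an averaged version of the upper bound of Ref.~\cite{MS}. Let ${\cal P}_t$ be the semigroup of the dynamics, and let $\Pi$ be the conditional expectation given $J$ and $S_{B^c}$. For $i\in B$,
\begin{equation}
{\cal C}(t)=\E[\Pi S_i\cdot{\cal P}_tS_i]+\E[S_i\cdot(1-\Pi){\cal P}_tS_i]. \label{split}
\end{equation}
By reversibility $\E({\cal P}_tS_i)^2={\cal C}(2t)\le{\cal C}(t)$. The first term is therefore at most $\frac12\E(\Pi S_i)^2+\frac12{\cal C}(t)$.

Changing spins inside $B$ changes $\beta H_J$ by at most $\Omega=2\beta\sum_{i\in B}\sum_{j\ne i}|K_{ij}|$, and $\E\Omega\le4\beta d\ell^d$. The Gibbs measure in $B$ and its update probabilities are within a factor $e^\Omega$ of those of the uniform measure. Comparison with the latter gives a Poincar\'e inequality in $B$ with constant $e^{3\Omega}$, for every boundary condition. For each $J$, the Dirichlet form of ${\cal P}_tS_i$ is at most $1/t$ by the spectral theorem. The second term of (\ref{split}) is thus at most $\E\min(1,e^{3\Omega/2}t^{-1/2})$. When $\ln t\ge d^2\ell^d$, Markov's inequality for $\Omega$ bounds this by $C/d$. Averaging over $i\in B$, we obtain
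\begin{equation}
{\cal C}(t)\le Q_B(0)+C/d .
\end{equation}

For $T>T_K$ the only zero of $U$ is $q=0$, so $q_+(\ell,T)\to0$ as $\ell\to\infty$. We choose $\ell$ with $q_+\le\delta/2$ and apply Theorem \ref{th3}(a). Near $T_K$, Theorem \ref{th3}(b) allows the choice $\ell=\lceil(\kappa+\delta/2)/(T-T_K)\rceil$. $\Box$

\section{Conclusions}

We have determined how much of the mean field picture of the $K<0$ model above $T_K$ survives on a lattice of high dimension. As $d\to\infty$ the static transition stays at $T_K$. In a fixed large dimension the plateau predicted between $T_K$ and $T_d$ has a finite lifetime. Near $T_K$ the mean field states remain visible in all non-wrapping cavities of volume up to $(c/(T-T_K))^d$, and cubes show that this bound cannot be improved except in the constant. For cubes the competition is between a configurational entropy $\Sigma\ell^d$ and a surface term $\Upsilon\ell^{d-1}$. The surface exponent $d-1$ agrees with the replica calculation of Ref.~\cite{FM}.

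The results have definite limits. Our error terms are powers of $1/d$, so the dimension must grow as $T$ approaches $T_K$, and we do not prove that a sharp transition exists at fixed $d$. The overlap is averaged over the cavity rather than measured at its center. For shapes other than cubes the bound on the overlap uses a vanishing symmetry breaking field, although the bound on the entropy does not. We have not treated the $K>0$ model.

Two questions seem worth pursuing. The first is to find the best constant in Theorem \ref{th2}, since a rounded cavity with a diffuse interface may melt at a smaller volume than a cube. The second is to match Theorem \ref{th4} by a lower bound on the relaxation time which is doubly exponential in $d$. This would require control of the very rare regions in which the disorder assists nucleation, and the averaged estimates used here do not provide it.

\end{document}
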